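\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\operatorname{wt}}

\title{Linear Transformations that Leave No Synthetic Channel Unpolarized}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polarization theorems assert that the fraction of unpolarized synthetic channels tends to zero. It is shown here that their number can be zero. For every $R\in(0,1)$ and $N\geq2$ there is an invertible $N\times N$ binary matrix that splits each binary-input discrete memoryless channel of symmetric capacity $R$ into channels whose symmetric capacities all lie within $O_R(\sqrt{\log N/N})$ of $0$ or $1$. This is optimal up to the factor $\sqrt{\log N}$. The matrices are obtained by the probabilistic method.
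\end{abstract}

\section{Introduction}

Ar\i kan's polar codes \cite{Ari09} use an invertible binary matrix to turn $N$ copies of a binary-input discrete memoryless channel (B-DMC) $W$ into synthetic channels $W^{(1)},\dots,W^{(N)}$. Call an index $i$ \emph{$\delta$-unpolarized} if the symmetric capacity $I(W^{(i)})$ lies in $(\delta,1-\delta)$. Korada and \c Sa\c so\u glu \cite{KS08} determined the matrices $G$ whose Kronecker powers leave only $o(N)$ such indices on symmetric channels (see also \cite{KSU10}).

This count has since been lowered. For fixed $\delta$ it is $O(N^{1-a})$, with $a=a(G)>0$, for every polarizing $G$ \cite{BGNRS}. Large kernels bring it down to $O(N^{1/2+a})$ for any $a>0$, on erasure channels \cite{FHMV} and on all symmetric channels \cite{GRY}. The square root is the natural limit of that line of work, since reliable codes of length $N$ have a gap to capacity of order at least $N^{-1/2}$ \cite{PPV}. It is not a limit on the count at fixed $\delta$. When $I(W)=1/2$, the slow polarization of \c Sa\c so\u glu and Wang \cite{SW}, which is the earlier work closest to this note, leaves a number of $\delta$-unpolarized indices that depends only on $\delta$. Their chained construction does not remove these indices: the channels at the ends of each chain have undergone a single polarization step.

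In this note we show that no index needs to be left over. For each $R\in(0,1)$ we construct one matrix of each size $N$ that has no $\delta$-unpolarized index on any B-DMC with $I(W)=R$, where $\delta=O_R(\sqrt{\log N/N})$. The capacities $I(W^{(i)})$ jump from at most $\delta$ to at least $1-\delta$ between two consecutive indices, which do not depend on $W$. Conversely, if $\delta$ is a small multiple of $N^{-1/2}$, then every invertible matrix leaves $\Omega_R(\sqrt N)$ indices unpolarized. We also show that Kronecker products of matrices of bounded size always leave an index unpolarized.

The construction uses a causal parity-check matrix, as in sequential binning \cite{DCS}. Its analysis draws on the Fano metric \cite{Fano}, leftover hashing \cite{ILL}, and the comparison of a weight spectrum with the binomial one \cite{SF}. The new ingredient is a placement of the parity checks that spreads the $\sqrt N$ fluctuation of the information density thinly over all indices.

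\section{Preliminaries}

Logarithms are to base $2$, and matrices are over GF(2). Let $W:\{0,1\}\to\mathcal Y$ be a B-DMC, not necessarily symmetric, with uniform input. Let $I(W)$ be the mutual information between its input and output, and let
\begin{align*}
Z(W)=\sum_y\sqrt{W(y|0)W(y|1)},\qquad T(W)=\frac12\sum_y|W(y|0)-W(y|1)|.
\end{align*}
Degrading a channel cannot decrease $Z$ or increase $T$. We will use the standard bounds
\begin{align}\label{eqn:standard}
\tfrac12T(W)^2\leq I(W)\leq T(W),\qquad Z(W)^2\leq1-I(W)\leq Z(W).
\end{align}

Given an invertible $N\times N$ matrix $G$, let $U=U_1^N$ be uniform, let $X=UG$, and let $Y$ be the output of $N$ uses of $W$ with input $X$. The channel $W^{(i)}$ has input $U_i$ and output $(Y,U_1^{i-1})$. We write $I^{(i)}=I(W^{(i)})$, so that $\sum_iI^{(i)}=NI(W)$. The pairs $(X_j,Y_j)$ are i.i.d., and $U_i$ is the inner product of $X$ with column $i$ of $G^{-1}$.

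Let $P(x|y)$ denote the posterior probability of the input of $W$. For vectors, it denotes the product of these probabilities over the coordinates. Put
\begin{align*}
s_j=-\log P(X_j|Y_j).
\end{align*}

\begin{observation}\label{obs:moments}
Let $I(W)=1-h$ with $0<h<1$. The $s_j$ are i.i.d.\ and nonnegative with mean $h$, and $\Pr[|s_j-h|>x]\leq2^{1-x}$ for $x\geq0$. There is a constant $c>0$, depending only on $h$, such that for all $n$
\begin{align}\label{eqn:spread}
\E\Big|\sum_{j=1}^n(s_j-h)\Big|\geq2c\sqrt n.
\end{align}
\end{observation}

\begin{proof}
For each $y$, the inputs of posterior probability below $2^{-x}$ have total posterior probability at most $2^{1-x}$. This gives the tail bound for $x\geq1$, and it is trivial for $x<1$. If the posterior given $Y_j$ is $(p,1-p)$, then
\begin{align*}
\E[(s_j-h)^2\mid Y_j]=p(\log p+h)^2+(1-p)(\log(1-p)+h)^2.
\end{align*}
This function of $p$ is continuous and strictly positive on $[0,1]$. Hence the variance of $s_j$ is bounded below in terms of $h$. The sum $S$ in (\ref{eqn:spread}) has $\E S^4=O(n^2)$ by the tail bound, and H\"older's inequality gives $\E|S|\geq(\E S^2)^{3/2}(\E S^4)^{-1/2}$.
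\end{proof}

\section{Polarization}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $R\in(0,1)$ there is a constant $C$ with the following property. Let $N\geq2$, $K=\lfloor(1-R)N\rfloor$ and $\delta=C\sqrt{\log N/N}$. There is an invertible $N\times N$ matrix $G$ such that for every B-DMC $W$,
\begin{itemize}
\item[i.] if $I(W)\leq R$, then $T(W^{(i)})\leq\delta$ for all $i\leq K$;
\item[ii.] if $I(W)\geq R$, then $Z(W^{(i)})\leq\delta$ for all $i>K$.
\end{itemize}
In particular, if $I(W)=R$, then $I^{(i)}\leq\delta$ for all $i\leq K$ and $I^{(i)}\geq1-\delta$ for all $i>K$.
\end{theorem}

The theorem will be deduced from Lemmas \ref{lem:checks} and \ref{lem:bits}, which analyze a matrix supplied by Lemmas \ref{lem:spectrum} and \ref{lem:layout}. Throughout this section,
\begin{align*}
h=1-R,\qquad\epsilon=\sqrt{\log N/N},\qquad L=N+K.
\end{align*}
The letter $C$ denotes constants that depend only on $h$ and may change from line to line. The meaning of ``large $N$'' also depends only on $h$.

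A \emph{layout} is an arrangement of $N$ \emph{bits} and $K$ \emph{checks} in positions $1,\dots,L$. The bits are numbered $1,\dots,N$ and the checks $1,\dots,K$, both from left to right. A $K\times N$ matrix $H$ is \emph{causal} if $H_{rj}=0$ whenever bit $j$ lies to the right of check $r$.

For an interval of positions $J=(p,q]=\{p+1,\dots,q\}$, let $n(J)$ and $m(J)$ be its numbers of bits and checks, so that $|J|=n(J)+m(J)$. Let $H_J$ be the submatrix of $H$ formed by these checks and bits, and let $X_J,Y_J$ be the restrictions of $X,Y$ to these bits. Vectors multiplied on the left by a matrix are read as columns. By causality, the entries of $HX$ at the checks in $J$ equal $H_JX_J$ plus a function of the bits to the left of $J$.

We first find a causal matrix whose weight spectra are nearly binomial on every interval.

\begin{lemma}\label{lem:spectrum}
Every layout has a causal matrix $H$ such that the following hold for each nonempty interval $J$, with $n=n(J)$ and $m=m(J)$, and each $0\leq w\leq n$.
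\begin{itemize}
\item[i.] If $J$ begins with a bit, then
\[
\#\{d\in\{0,1\}^n:d_1=1,\ H_Jd=0,\ \wt(d)=w\}\leq32|J|^4\,2^{-m}\binom nw.
\]
\item[ii.] If $J$ ends with a check, then
\[
\#\{\lambda\in\{0,1\}^m:\lambda_m=1,\ \wt(\lambda H_J)=w\}\leq32|J|^4\,2^{m-1-n}\binom nw.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Choose the entries allowed by causality independently and uniformly. Each interval gives at most two bad events: that (i) fails for some $w$, and that (ii) fails for some $w$. The \emph{root} of the event is the first bit of $J$ in the former case and the last check of $J$ in the latter.

Condition on all entries of $H$ outside the column or row of the root. In case (i), the first column of $H_J$ is still uniform, so $H_Jd$ is uniform whenever $d_1=1$. In case (ii), the last row of $H_J$ is still uniform, so $\lambda H_J$ is uniform whenever $\lambda_m=1$. By Markov's inequality and a union bound over $w$, the bad event has conditional probability at most $(n+1)/(32|J|^4)\leq1/(16|J|^3)$.

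We now use the argument of the local lemma \cite{ES}. Give a bad event $E$ with interval $J$ the weight $x(E)=1/(8|J|^3)$. The events whose intervals contain a given position have total weight at most $\sum_{\nu\geq1}2\nu/(8\nu^3)<1/2$. For a set $S$ of bad events, let $\bar S$ be the event that none of them occurs. We show by induction on $|S|$ that $\Pr[\bar S]>0$ and that $\Pr[E\mid\bar S]\leq x(E)$ for all $E\notin S$.

Positivity follows from the hypothesis for smaller sets. Let $S_1$ consist of the events in $S$ whose intervals contain the root of $E$, and let $S_2=S\setminus S_1$. The events in $S_2$ do not involve the column or row of that root, so $\Pr[E\mid\bar S_2]\leq x(E)/2$. The induction hypothesis and a union bound give $\Pr[\bar S_1\mid\bar S_2]\geq1/2$. Therefore
\[
\Pr[E\mid\bar S]\leq\frac{\Pr[E\mid\bar S_2]}{\Pr[\bar S_1\mid\bar S_2]}\leq x(E).
\]
Taking $S$ to be the set of all bad events proves the lemma.
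\end{proof}

A layout defines a random walk, which moves up by $s_j$ at bit $j$ and down by $1$ at each check. Its increment over an interval is
\[
D(J)=\sum_{\text{bits }j\text{ in }J}s_j-m(J),\qquad\text{so that}\qquad2^{-D(J)}=2^{m(J)}P(X_J|Y_J).
\]
Let $\phi(\nu)=10\log(\nu+1)$, and note that $\phi(0)=0$ and $\phi(\nu+\nu')\leq\phi(\nu)+\phi(\nu')$. For $0\leq p\leq L$ define the nonnegative random variables
\begin{align*}
F_p&=\max_{p\leq q\leq L}\big[-D((p,q])-\phi(q-p)\big],\\
B_p&=\max_{0\leq q\leq p}\big[D((q,p])-\phi(p-q)\big].
\end{align*}
Informally, a bit near position $p$ can be decoded if $F_p$ is large, and a check near position $p$ is unpredictable if $B_p$ is large. A walk with little drift is unlikely to stay on one side of its starting point for long, so both are usually large in the middle of the layout. To deal with the two ends, we make the mean of the walk pass through approximately $0,\,2M,\,-2M,\,2M,\,0$, with $M$ of order $\sqrt{N\log N}$.

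\begin{lemma}\label{lem:layout}
For large $N$ there are an integer $M\geq\sqrt N$ and a layout, beginning with $2M$ bits and ending with $2M$ checks, such that for every B-DMC with $I(W)=R$ and every $u\geq0$,
\begin{align}
\Pr[F_p\leq u]&\leq C(1+u)\epsilon\qquad\text{for }p\leq L-M,\label{eqn:forward}\\
\Pr[B_p\leq u]&\leq C(1+u)\epsilon\qquad\text{for }p\geq M.\label{eqn:backward}
\end{align}
\end{lemma}

\begin{proof}
By the tail bound in Observation \ref{obs:moments} and Bernstein's inequality \cite{BLM}, a sum of at most $N$ of the $s_j$ deviates from its mean by $x$ or more with probability at most $2e^{-c_0x^2/N}$. Here $0\leq x\leq N$ and $c_0>0$ is absolute. Let $M=\lceil A\sqrt{N\log N}\rceil$, with $A=A(h)\geq1$ chosen so that this bound is at most $1/N$ for $x=hM/2$. Put
\begin{align*}
\theta=8M/N,\qquad f(t)=2M-\theta|t-N/2|,
\end{align*}
and let $k(t)=\max\{0,\lfloor ht+f(t)\rfloor\}$ for $0\leq t<N$ and $k(N)=K$. Place $k(t)-k(t-1)$ checks immediately after bit $t$.

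For large $N$ we have $\theta\leq\min\{h,1-h\}$, so the slopes of $ht+f(t)$ lie in $[0,1]$. Since $f(0)=f(N)=-2M$, we have $k(t)=0$ for $t\leq2M$ and $k(N-1)\leq K-2M$. Thus the layout is well defined, and begins and ends as claimed. Each bit other than the last is followed by at most one check.

Fix $p$, and let $t$ be the number of bits in $(0,p]$.

\emph{Case 1: $N/8<t<7N/8$.} Let $1\leq n\leq N/16$. The interval that starts at position $p+1$ and ends just before bit $t+n+1$ contains bits $t+1,\dots,t+n$. It has at least $k(t+n)-k(t)\geq(h-\theta)n-1$ checks, and its length is at most $2n+1$. As $\phi(2n+1)=\phi(n)+10$, the event $F_p\leq u$ implies
\[
\sum_{j=t+1}^{t+n}(s_j-h)+\theta n+\phi(n)+u+11\geq0\qquad\text{for all }n\leq N/16.
\]
Similarly, the interval from bit $t-n+1$ to position $p$ has at most $k(t)-k(t-n)\leq(h+\theta)n+1$ checks, and its length is at most $2n$. So $B_p\leq u$ implies
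\[
\sum_{j=t-n+1}^{t}(h-s_j)+\theta n+\phi(n)+u+11\geq0\qquad\text{for all }n\leq N/16.
\]
Apply Lemma \ref{lem:walk} of the Appendix over $\lfloor\kappa\theta^{-2}\rfloor$ steps. This number is of order $N/\log N$, and so is below $N/16$ for large $N$. Both events therefore have probability at most $C(1+u)\theta\leq C(1+u)\epsilon$.

\emph{Case 2: $t\leq N/8$ or $t\geq7N/8$.} Here $f(t)\leq-M$. Write $\mu(q)=\E D((0,q])$. If $t<N$, then $\mu(p)\geq ht-k(t)\geq\min\{ht,M\}$. If $t=N$, then $\mu(p)\geq L-p$. Also $\mu(0)=0$, $\mu(L)<1$, and $\mu(p_0)\leq-2M+2$, where $p_0$ is the position just before bit $\lfloor N/2\rfloor+1$.

For (\ref{eqn:forward}), take $J=(p,p_0]$ if $t\leq N/8$, and $J=(p,L]$ otherwise. In the first case $\mu(p)\geq0$, and in the second $\mu(p)\geq M$. Either way, $\E D(J)\leq-hM$ for large $N$.

For (\ref{eqn:backward}), take $J=(0,p]$ if $t\leq N/8$, and $J=(p_0,p]$ otherwise. In the first case $t\geq M$, so $\mu(p)\geq hM$. In the second $\mu(p)\geq0$. Either way, $\E D(J)\geq hM$.

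For large $N$ we have $\phi(L)\leq hM/4$. If $u\leq hM/4$, the event in question thus forces $|D(J)-\E D(J)|\geq hM/2$, which has probability at most $1/N\leq\epsilon$. If $u>hM/4$, then $(1+u)\epsilon\geq h/4$, and the claims hold with $C\geq4/h$.
\end{proof}

Fix this layout, and fix a matrix $H$ for it as in Lemma \ref{lem:spectrum}. Neither depends on $W$. Let $b=HX$. The next lemma shows that every check is nearly uniform given the earlier checks and the channel output.

\begin{lemma}\label{lem:checks}
If $I(W)=R$ and $N$ is large, then for every $1\leq r\leq K$,
\[
\E\big|\E[(-1)^{b_r}\mid b_1^{r-1},Y]\big|\leq C\epsilon.
\]
\end{lemma}

\begin{proof}
Let $p>2M$ be the position of check $r$. For $0\leq q\leq p$ put $\gamma_q=D((q,p])-\phi(p-q)$. Let $q^*$ be the smallest $q$ with $\gamma_q\geq0$, which exists because $\gamma_p=0$. By the triangle and Jensen inequalities, the quantity to be bounded is at most $\sum_{q=0}^pT_q$, where
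\[
T_q=\E\big|\E[(-1)^{b_r}\one\{q^*=q\}\mid b_1^{r-1},Y,X_{(0,q]}]\big|.
\]
If $q^*=q$, then every $q'<q$ has $\gamma_{q'}<\gamma_q$, and hence
\[
D((q',q])<\phi(p-q')-\phi(p-q)\leq\phi(q-q').
\]
Thus $q^*=q$ implies $B_q=0$. In particular, $T_p\leq C\epsilon$ by (\ref{eqn:backward}).

Now let $q<p$, $J=(q,p]$, $n=n(J)$ and $m=m(J)$. Condition on the pairs $(X_j,Y_j)$ to the left of $J$. They determine $B_q$, and the contribution to $T_q$ vanishes unless $B_q=0$. Under this conditioning, the event $q^*=q$ depends only on $D(J)$. It therefore has the form $(X_J,Y_J)\in\mathcal S$, where $\mathcal S$ is invariant under permutations of the $n$ coordinates. Put
\[
g(x)=P(x|Y_J)\one\{(x,Y_J)\in\mathcal S\},\qquad\hat g(v)=\sum_xg(x)(-1)^{v\cdot x}.
\]
Since $\gamma_q\geq0$ on $\mathcal S$, we have $g(x)\leq2^{-m}|J|^{-10}$. Also $\sum_xg(x)\leq1$.

The checks to the left of $J$ are now fixed, those in $J$ equal $H_JX_J$ plus a fixed vector, and the outputs to the right of $J$ are independent of $(X_J,Y_J)$. The conditional contribution to $T_q$ is therefore $\beta=\E\sum_{z\in\{0,1\}^{m-1}}|\psi(z)|$, where the expectation is over $Y_J$ and
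\[
\psi(z)=\sum_xg(x)(-1)^{(H_Jx)_m}\one\{(H_Jx)_1^{m-1}=z\}.
\]
For $\lambda=(\lambda',1)$ we have $\sum_z\psi(z)(-1)^{\lambda'\cdot z}=\hat g(\lambda H_J)$. The Cauchy--Schwarz inequality and Parseval's identity give
\[
\beta^2\leq2^{m-1}\E\sum_z\psi(z)^2=\sum_{\lambda:\lambda_m=1}\E\,\hat g(\lambda H_J)^2.
\]
By permutation invariance, $\E\,\hat g(v)^2$ depends only on $\wt(v)$. Lemma \ref{lem:spectrum}(ii) and a second use of Parseval's identity yield
\[
\beta^2\leq32|J|^4\,2^{m-1-n}\sum_v\E\,\hat g(v)^2=16|J|^4\,2^m\,\E\sum_xg(x)^2\leq16|J|^{-6}.
\]
Hence $T_q\leq4(p-q)^{-3}\Pr[B_q=0]$. By (\ref{eqn:backward}), the terms with $q\geq M$ sum to at most $C\epsilon$. The terms with $q<M$ have $p-q>M$, and sum to at most $2/M^2\leq2\epsilon$.
\end{proof}

In the other direction, every bit is nearly determined by the earlier bits, the checks and the channel output.

\begin{lemma}\label{lem:bits}
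Let $I(W)=R$ and let $N$ be large. For every $1\leq j\leq N$, with $O=(b,X_1^{j-1},Y)$,
\[
2\,\E\sqrt{\Pr[X_j=0\mid O]\Pr[X_j=1\mid O]}\leq C\epsilon.
\]
\end{lemma}

\begin{proof}
Let bit $j$ be in position $p+1$, so that $p<L-2M$. For $q>p$ and $J=(p,q]$, the vector $H_JX_J$ is a function of $O$. So are the scores
\[
\Lambda_q(e)=2^{m(J)-\phi(|J|)}\sum_{\substack{x:\,x_1=e\\H_Jx=H_JX_J}}P(x|Y_J),\qquad\Lambda(e)=1+\sum_{q=p+1}^L\Lambda_q(e),
\]
for $e\in\{0,1\}$. By the inequality of arithmetic and geometric means, applied conditionally on $O$, the quantity to be bounded is at most $\E\sqrt{\Lambda(X_j\oplus1)/\Lambda(X_j)}$. The terms with $x=X_J$ show that $\Lambda(X_j)\geq2^{F_p}$. Writing $\Gamma_q=\Lambda_q(X_j\oplus1)$, it suffices to bound
\begin{align}\label{eqn:scores}
\E\,2^{-F_p/2}+\sum_{q=p+1}^L\E\big[\Gamma_q^{1/2}\,2^{-F_p/2}\big].
\end{align}

Let $\alpha=\E P(X_1\oplus1|Y_1)$, so that $1-\alpha=\E P(X_1|Y_1)$. Substituting $x=X_J\oplus d$ and using Lemma \ref{lem:spectrum}(i), we get
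\begin{align}\label{eqn:wrong}
\E\Gamma_q=2^{m(J)-\phi(|J|)}\sum_{\substack{d:\,d_1=1\\H_Jd=0}}\alpha^{\wt(d)}(1-\alpha)^{n(J)-\wt(d)}\leq32|J|^{-6}.
\end{align}
For $q\leq L-M$ and any constant $a\geq0$, inequality (\ref{eqn:forward}) gives
\begin{align}\label{eqn:future}
\E\,2^{-(F_q-a)^+/2}\leq\sum_{i\geq0}2^{-i/2}\Pr[F_q\leq a+i+1]\leq C(1+a)\epsilon.
\end{align}
With $q=p$ and $a=0$, this bounds the first term of (\ref{eqn:scores}).

Next let $p<q\leq L-M$ and $a_q=D(J)^++\phi(|J|)$. Subadditivity of $\phi$ gives $F_p\geq(F_q-a_q)^+$. Both $\Gamma_q$ and $a_q$ are functions of $(X_J,Y_J)$, which is independent of $F_q$. Moreover $\E(1+a_q)^2\leq C|J|^2$ by Observation \ref{obs:moments}. Apply (\ref{eqn:future}) conditionally on $(X_J,Y_J)$, and then the Cauchy--Schwarz inequality and (\ref{eqn:wrong}):
\[
\E\big[\Gamma_q^{1/2}\,2^{-F_p/2}\big]\leq C\epsilon\,\E\big[\Gamma_q^{1/2}(1+a_q)\big]\leq C\epsilon\,(q-p)^{-2}.
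\]
These terms sum to at most $C\epsilon$. Finally, a term with $q>L-M$ has $q-p>M$ and is at most $6(q-p)^{-3}$ by (\ref{eqn:wrong}). Such terms sum to at most $3/M^2\leq3\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $N$ is large, since otherwise $\delta\geq1$ for a suitable $C$. If row $r$ of $H$ were in the span of the earlier rows, the expectation in Lemma \ref{lem:checks} would equal $1$. So the rows of $H$ are linearly independent.

List these rows, followed by the $N$ unit vectors in their natural order, and delete every vector that lies in the span of its predecessors. The remaining vectors form a basis, which we take as the columns of $G^{-1}$. For $i\leq K$ we have $U_i=b_i$. For $i>K$ we have $U_i=X_j$ for some $j$, and $U_1^{i-1}$ and $(b,X_1^{j-1})$ determine each other. When $I(W)=R$, claims (i) and (ii) are therefore Lemmas \ref{lem:checks} and \ref{lem:bits}.

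If $I(W)>R$, erasing the output with a suitable probability gives a degraded channel of symmetric capacity $R$. If $I(W)<R$, also revealing the input with a suitable probability gives an upgraded channel of symmetric capacity $R$. Degradation passes to the synthetic channels, so (i) and (ii) hold in general. The last assertion follows from (\ref{eqn:standard}).
\end{proof}

\begin{remark}
Since $G$ and $K$ depend only on $N$ and $R$, the good indices are the same for all channels with $I(W)\geq R$. The transformation is thus universal in the sense of \cite{SW}.
\end{remark}

\section{Converse}

We now show that the accuracy in Theorem \ref{thm:main} cannot be improved by much. The argument is an entropy version of the usual dispersion converse \cite{PPV}.

\begin{theorem}\label{thm:converse}
Let $W$ be a B-DMC with $0<I(W)<1$, and let $c$ be as in Observation \ref{obs:moments}. Every invertible $N\times N$ matrix satisfies
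\[
\sum_{i=1}^N\min\{I^{(i)},1-I^{(i)}\}\geq c\sqrt N-2.
\]
Consequently, for $\delta\leq c/(2\sqrt N)$ it has at least $c\sqrt N-4$ indices that are $\delta$-unpolarized.
\end{theorem}

\begin{proof}
Let $\mathcal A=\{i:I^{(i)}\leq1/2\}$, $k=|\mathcal A|$ and $S=\sum_{j=1}^Ns_j$. Write $\mathsf H$ for entropy. The numbers $1-I^{(i)}=\mathsf H(U_i\mid U_1^{i-1},Y)$ sum to $\E S$. Therefore
\[
\sum_i\min\{I^{(i)},1-I^{(i)}\}=k+\E S-2\sum_{i\in\mathcal A}(1-I^{(i)})\geq k+\E S-2\,\mathsf H(U_{\mathcal A}\mid Y).
\]
The posterior probability of the realized value of $U_{\mathcal A}$ is at least that of $X$, which is $2^{-S}$. Bound $\mathsf H(U_{\mathcal A}\mid Y)$ by the cross-entropy with respect to the equal mixture of the posterior and the uniform distribution on $\{0,1\}^k$. This gives $\mathsf H(U_{\mathcal A}\mid Y)\leq1+\E\min\{S,k\}$. The sum is thus at least
\[
\E|S-k|-2\geq\tfrac12\E|S-\E S|-2\geq c\sqrt N-2.
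\]
For the second claim, a $\delta$-unpolarized index contributes at most $1/2$ to the sum, and any other index at most $\delta$.
\end{proof}

Together, Theorems \ref{thm:main} and \ref{thm:converse} determine the critical exponent.

\begin{corollary}
Fix a B-DMC with $0<I(W)<1$, and let $\delta=N^{-\beta}$ with $\beta>0$ fixed. For all sufficiently large $N$, the least number of $\delta$-unpolarized indices over all invertible $N\times N$ matrices is zero if $\beta<1/2$, and is at least $c\sqrt N-4$ if $\beta>1/2$.
\end{corollary}

The transformations of \cite{KS08} are Kronecker powers and, more generally, Kronecker products. When the factors have bounded size, these leave an index unpolarized even at constant accuracy.

\begin{theorem}\label{thm:kronecker}
Let $W$ be a B-DMC and let $G_1,\dots,G_n$ be invertible matrices of size at most $\ell$. Under $G_1\otimes\dots\otimes G_n$, some index $i$ satisfies
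\[
\min\{I^{(i)},1-I^{(i)}\}\geq\min\big\{I(W),\,1-I(W),\,\tfrac12\cdot4^{-\ell}\big\}.
\]
\end{theorem}

\begin{proof}
The synthetic channels of the product are obtained by applying the factors one at a time. By induction it suffices to treat one factor. Giving the receiver all of $U$ except $U_i$ leaves at most $\ell$ independent looks at $U_i$, so $Z(W^{(i)})\geq Z(W)^\ell$. Since $U_i$ is a sum of at most $\ell$ of the $X_j$, withholding $U_1^{i-1}$ shows that $T(W^{(i)})\geq T(W)^\ell$.

If $I(W)\leq1/2$, choose $i$ with $I^{(i)}\geq I(W)$. By (\ref{eqn:standard}), $1-I^{(i)}\geq Z(W)^{2\ell}\geq4^{-\ell}$. Otherwise choose $i$ with $I^{(i)}\leq I(W)$. Then $I^{(i)}\geq\frac12T(W)^{2\ell}\geq\frac12\cdot4^{-\ell}$.
\end{proof}

\section{Discussion}

For $0<I(W)<1$, the smallest $\delta$ at which an $N\times N$ matrix can polarize every index lies between constant multiples of $1/\sqrt N$ and $\sqrt{\log N/N}$. We have not closed this gap. The logarithm enters only through the choice of $M$, which is dictated by the two ends of the layout. The dependence of the matrix on $R$ cannot be removed: for a fixed matrix and an erasure channel, each $I^{(i)}$ moves continuously from $1$ to $0$ as the erasure probability grows.

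Theorem \ref{thm:main} is a statement about synthetic channels. Its accuracy is too coarse for a union bound on the block error probability, as it must be at a rate within $1/N$ of capacity. We give neither an explicit construction of the matrices nor a fast decoder for them.

\section*{Appendix}

It remains to prove the estimate used in Lemma \ref{lem:layout}. Bounds of this kind for walks above a moving boundary are known (see \cite{DSW}), and the combination of optional stopping with a correlation inequality comes from that literature. We give a proof in order to have constants that are uniform in the drift and the channel.

\begin{lemma}\label{lem:walk}
Let $I(W)=1-h$ with $0<h<1$. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ copies of $s_1-h$, or of $h-s_1$, with partial sums $S_k$. There are $\kappa,C>0$, depending only on $h$, such that for $0<\theta\leq1$, $u\geq0$ and $1\leq n\leq\kappa\theta^{-2}$,
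\[
\Pr\big[S_k+\theta k+\phi(k)+u\geq0\text{ for all }k\leq n\big]\leq\frac{C(1+u)}{\sqrt n}.
\]
\end{lemma}

The proof uses Harris's inequality \cite{BLM}: two square-integrable, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.

\begin{proof}
Let $c$ be as in Observation \ref{obs:moments} and let $\kappa=c^2/16$. Put $\zeta_k=S_k+\theta k+\phi(k)+u$, and let $\tau$ be the first $k$ with $\zeta_k<0$. Write
\[
p_k=\Pr[\tau>k],\qquad\rho=\max_{1\leq k\leq\kappa\theta^{-2}}\sqrt k\,p_k.
\]
Let $n$ attain this maximum, and put $\sigma=\min\{\tau,n\}$. Both $\zeta_n^+$ and $\one\{\tau>n\}$ are nondecreasing in the $\xi_k$. Harris's inequality and (\ref{eqn:spread}) give
\[
\E[\zeta_n\one\{\tau>n\}]\geq p_n\E\zeta_n^+\geq p_n\E S_n^+\geq c\rho.
\]

By optional stopping, $\E\zeta_\sigma=u+\theta\E\sigma+\E\phi(\sigma)$. On the event $\tau\leq n$ we have $\zeta_{\tau-1}\geq0$, and so
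\[
\zeta_\sigma\geq\xi_\sigma\geq-\phi(\sigma)-\sum_{k\geq1}(|\xi_k|-\phi(k))^+.
\]
By the tail bound, the last sum has mean at most $\sum_{k\geq1}3(k+1)^{-10}\leq1$. It follows that
\[
c\rho\leq u+1+\theta\E\sigma+2\E\phi(\sigma).
\]
Now $\E\sigma=\sum_{k=0}^{n-1}p_k\leq1+2\rho\sqrt n$, so $\theta\E\sigma\leq1+c\rho/2$. For $1\leq k<n$ we have $p_k\leq\sqrt{p_k}\leq\sqrt\rho\,k^{-1/4}$ and $\phi(k+1)-\phi(k)\leq15/k$. Hence
\[
\E\phi(\sigma)=\sum_{k=0}^{n-1}p_k\big(\phi(k+1)-\phi(k)\big)\leq10+75\sqrt\rho.
\]
Altogether $c\rho/2\leq u+22+150\sqrt\rho$, which implies $\rho\leq C(1+u)$.
\end{proof}

\end{document}
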